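# Sharp Depth Laws for Lipschitz Certificates of Deep ResNet

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tightness of Lipschitz certificates for deep ReLU networks. The best certificate that depends only on the weight matrices is the *pattern constant*, the largest Jacobian norm over all activation patterns. Its standard relaxation, LipSDP, is known to be tight up to a constant factor for one hidden layer and scalar output. We determine both quantities for a randomly initialized ResNet with $L$ blocks, branch scale $\tau$ and any width at least two. Up to absolute constants, their expected logarithms are $\tau\sqrt L+\tau^2L\log\log(1/\tau)$ and $\tau\sqrt L+\tau^{4/3}L$, respectively. At $\tau=1/\sqrt L$, LipSDP therefore reports $\exp(\Theta(L^{1/3}))$ for a quantity that is polylogarithmic in $L$. This loss can be avoided efficiently. We give a certificate that is valid for all weights, costs $O(L)$ spectral norms, and reaches the optimal range of $\tau$ up to a logarithmic factor. For arbitrary networks, we show that the worst-case approximation ratio of LipSDP is $e^{\Theta(L)}$, with no dependence on the width.

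## 1 Introduction

Upper bounds on the Lipschitz constant of a network are used to certify its robustness and the stability of systems that contain it. In this paper, we study how such bounds deteriorate with depth. We consider the network

$$h_l=\phi(A_lh_{l-1}+b_l),\qquad l=1,\dots,L,\tag{1}$$

where $\phi$ is the ReLU. Our main case is the residual block $A_l=I+\tau W_l$.

The simplest certificate is the product $\prod_l\|A_l\|$ [1]. A better one is the largest norm of $D_LA_L\cdots D_1A_1$ over all diagonal $0/1$ matrices $D_l$ [2, 3], which we call the pattern constant. It is a maximum over exponentially many patterns, and the semidefinite program LipSDP [4] is its standard tractable relaxation.

Wang, Prakriya and Jha [5] proved that LipSDP is within a factor $\sqrt{\pi/2}$ of the pattern constant for one hidden layer and scalar output. Their guarantee does not cover deeper networks. This leaves the question

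> "How tight is LipSDP on deep networks, and can an efficient certificate do substantially better?"

We answer both parts. Our contributions are the following.

- We determine the pattern constant of a random ResNet. Its expected logarithm stays bounded exactly when $\tau=O(1/\sqrt{L\log\log L})$, at every width $m\ge2$.
- We determine the value of LipSDP on the same network. Its expected logarithm stays bounded exactly when $\tau=O(L^{-3/4})$. Over all networks, its worst-case approximation ratio is $e^{\Theta(L)}$, whatever the widths.
- We construct a certificate with the same order of cost as the product bound, which stays bounded for $\tau=O(1/(\sqrt L\log L))$.

The key step is to understand what gates can gain when they know all the weights. A binary gate can only reset a coordinate. Resets cannot undo the cancellation of the first-order terms across layers, and at second order they gain an iterated logarithm. LipSDP also lets each neuron rotate in an auxiliary space. One turn spread over $n$ layers loses a fraction of order $1/n$ of the signal, and it can be aimed to gain a fraction of order $\tau\sqrt n$. Balancing the two gives $n\asymp\tau^{-2/3}$, and a spurious growth of $\tau^{4/3}$ per layer.

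### 1.1 Related works

The pattern constant appears in Virmaux and Scaman [2] and Combettes and Pesquet [3]. It is called the formal global Lipschitz constant in [5]. We use LipSDP with diagonal multipliers, which is its valid form [6]. Faster methods that output a feasible point of this program, such as [7], inherit our lower bound. Local methods, which use the biases and an input region, are not subject to it. To our knowledge, neither a width-free approximation ratio for deep LipSDP nor its growth rate on random ResNets was known.

For the residual block (1), Zhang et al. [8] use the cancellation of first-order terms to bound the Jacobian at a fixed input when $\tau^2L$ is a small constant. They also show that the output explodes for $\tau\ge L^{-1/2+c}$. The scale $1/\sqrt L$ is critical for other residual architectures too [9]. We use the same cancellation, but our gates may depend on later layers, and this changes the threshold. Bayer, Friz and Tapia [10] bound the sensitivity of residual networks by variation norms of the weights. Their blocks are increments along regular vector fields, whereas our gates act on the skip connection itself.

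Several ingredients are adapted from other fields. The treatment of higher orders follows Lyons' extension theorem [11]. Lemma 7 is an analogue of the $n\log\log n$ law for the square variation of a random walk [12]. Lemma 2 uses a decomposition into step functions from the theory of $U^2$ and $V^2$ spaces [13]. Applying Grothendieck's inequality once per factor, as in Theorem 4, is in the spirit of its multilinear extensions [14]. Turning a vector by many nearby projections is the classical quantum Zeno mechanism.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $[n]=\{1,\dots,n\}$. Intervals are sets of consecutive integers. The letters $c,C$ denote positive absolute constants that may change between lines, and $\log_+x=\max\{\log x,0\}$.

A *gate* is a diagonal matrix with entries in $[0,1]$. We compare three bounds.

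- Product bound: $\mathrm{Prod}=\prod_l\|A_l\|$.
- Pattern constant: $\mathrm{Pat}=\max\|D_LA_L\cdots D_1A_1\|$ over all gates. By convexity, binary gates attain the maximum.
- LipSDP: $\mathrm{SDP}^2$ is the infimum of all $\rho$ for which there are diagonal $T_l\succeq0$ with

$$\|x_L\|^2+2\sum_{l=1}^Lx_l^\top T_l(A_lx_{l-1}-x_l)\le\rho\|x_0\|^2\quad\text{for all }x_0,\dots,x_L.\tag{2}$$

We have $\mathrm{Pat}\le\mathrm{SDP}\le\mathrm{Prod}$. Each bound is submultiplicative when the layers are split into consecutive segments, and none changes if the last activation is removed. For SDP these facts follow from Lemma 1 below.

The difference of two runs of (1) obeys $x_l=D_lA_lx_{l-1}$ for some gates, so Pat bounds the Lipschitz constant. Conversely, the biases can be chosen layer by layer to realize any binary pattern near a given input. Thus Pat is the smallest valid certificate that ignores the biases.

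The *random ResNet* is specified as follows.

- All layers have width $m\ge2$, and $A_l=I+\tau W_l$.
- The entries of $W_1,\dots,W_L$ are independent $\mathcal N(0,1/m)$.
- The scale satisfies $0<\tau\le\tau_0$, where $\tau_0$ is a sufficiently small absolute constant.

We put $\Lambda=\log\log(1/\tau)$. No relation between $m$, $L$ and $\tau$ is assumed.

## 3 The Pattern Constant of ResNet

In this section, we determine the quantity that LipSDP tries to approximate.

### 3.1 The pattern constant is bounded if $\tau=O(1/\sqrt{L\log\log L})$

**Theorem 1.** *The random ResNet satisfies*
$$\log\mathbb E\,\mathrm{Pat}\le C\big(\tau\sqrt L+\tau^2L\Lambda\big).$$

*Proof outline.* Expand the product over $n$ layers in powers of $\tau$. Uniformly over the gates, Gaussian comparison bounds the first order by $C\tau\sqrt n$. It also reduces the second order to a scalar problem of size $\tau^2n\log\log n$. A recursion on the two halves of the segment controls all higher orders. The full proof is in Appendix B.1.

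### 3.2 A converse result

**Theorem 2.** *The random ResNet satisfies*
$$\mathbb E\log\mathrm{Pat}\ge c\big(\tau\sqrt L+\tau^2L\Lambda\big).$$

*Proof outline.* Keep the first neuron open. Its signal leaks into each other neuron and later returns. We open that neuron only on intervals where the returned signal is unusually large. There are logarithmically many interval lengths to choose from, and this produces the factor $\Lambda$. The full proof is in Appendix B.2.

By Jensen's inequality, the two theorems match. In particular, stability at a fixed input for $\tau\asymp1/\sqrt L$ does not extend to all patterns, although the failure is only polylogarithmic.

## 4 Tightness of LipSDP

We first describe what LipSDP optimizes over. A *relaxed trajectory* is a sequence of matrices $X_0,\dots,X_L$ with a common number of columns, such that each row $x$ of $X_l$ and the corresponding row $g$ of $A_lX_{l-1}$ satisfy $\|x\|^2\le\langle x,g\rangle$.

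**Lemma 1.** *For any weights, SDP is the maximum of $\|X_L\|_F$ over relaxed trajectories with $\|X_0\|_F=1$. The relaxed trajectories are exactly the sequences $X_l=\operatorname{diag}(a_l)Y_l$, where $Y_l$ has unit rows and, for some gates $D_l$,*
$$a_l=D_l\big(A_l\circ (Y_lY_{l-1}^\top)\big)a_{l-1}.\tag{3}$$

*Proof.* We have $2x_l^\top(A_lx_{l-1}-x_l)\le\|A_l\|^2\|x_{l-1}\|^2-\|x_l\|^2$. Hence (2) is strictly feasible: take $T_l=t_lI$ with $t_L=2$, $t_{l-1}=1+t_l\|A_l\|^2$ and $\rho=t_0$.

Strong duality therefore holds and the dual optimum is attained. The dual variable is a positive semidefinite matrix indexed by all coordinates of $x_0,\dots,x_L$. Writing it as a Gram matrix gives the first claim.

For the second claim, write a row as $x=ay$ with $\|y\|=1$. The constraint $a^2\le a\langle y,g\rangle$ holds exactly when $a=d\langle y,g\rangle$ for some $d\in[0,1]$. This is (3). ∎

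### 4.1 LipSDP is bounded exactly when $\tau=O(L^{-3/4})$

**Theorem 3.** *The random ResNet satisfies*
$$c\big(\tau\sqrt L+\tau^{4/3}L\big)\le\mathbb E\log\mathrm{SDP}\le\mathbb E\log_+\mathrm{SDP}\le C\big(\tau\sqrt L+\tau^{4/3}L\big).$$
*Moreover, $\log\mathrm{SDP}\ge c\tau^{4/3}L$ with probability at least $1-C/(\tau^{2/3}L)$.*

*Proof outline.* For the upper bound, we use scalar multipliers and summation by parts on segments of length $\tau^{-2/3}$. For the lower bound, row $j$ of $Y_l$ makes a full turn in a plane chosen from row $j$ of the upcoming weights. After a constant number of turns, all coordinates of $a_l$ have grown, with constant probability. The full proof is in Appendix C.

Thus one multiplier per neuron gives the same order of growth as one multiplier per layer.

### 4.2 The worst-case ratio is exponential in depth and independent of width

Let $K_G<1.783$ be the real Grothendieck constant.

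**Theorem 4.** *For matrices $A_1,\dots,A_L$ of any compatible sizes,*
$$\mathrm{SDP}\le\tfrac12(2K_G)^L\,\mathrm{Pat}.$$
*For every sufficiently large $L$, some network of width two has $\mathrm{SDP}\ge e^{cL}\,\mathrm{Pat}>0$.*

*Proof.* We use Grothendieck's inequality in its dual form [15]: if $Y,Y'$ have unit rows, then $YY'^\top=K_G\,\mathbb E[\varepsilon\delta^\top]$ for some jointly distributed sign vectors $\varepsilon,\delta$. Hence
$$A_l\circ (Y_lY_{l-1}^\top)=K_G\,\mathbb E\big[\operatorname{diag}(\varepsilon_l)A_l\operatorname{diag}(\delta_l)\big].$$

Choose these pairs independently over $l$ and insert them in (3). Between consecutive weight matrices there is now a diagonal matrix with entries in $[-1,1]$, which is a difference of two gates. Expanding the $L-1$ differences gives $\|a_L\|\le K_G^L2^{L-1}\mathrm{Pat}\,\|a_0\|$.

For the second claim, take $m=2$ and fix $\tau$ so that $\tau^{2/3}\Lambda$ is sufficiently small. Theorems 1 and 3 give $\mathbb E\log(\mathrm{SDP}/\mathrm{Pat})\ge cL$ for large $L$. ∎

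## 5 A Multiscale Certificate

In this section, the $A_l$ are arbitrary square matrices. We append identity layers until the depth is a power of two, $L'<2L$. This does not change Pat.

### 5.1 The certificate is bounded if $\tau=O(1/(\sqrt L\log L))$

A dyadic interval has the form $(a2^i,(a+1)2^i]$. For dyadic $I$ and $J$, define
$$\Delta_I=\sum_{l\in I}(A_l-I),\qquad \omega_i(J)=\Big(\sum_{I\subseteq J,\ |I|=2^i}\|\Delta_I\|^2\Big)^{1/2},\qquad \omega(J)=\sum_{i=0}^{\log_2|J|}\omega_i(J),$$
where $A_l-I$ is the deviation of layer $l$ from the identity matrix.

**Lemma 2.** *If $\omega(J)\le1/12$, the pattern constant of the layers in $J$ is at most $1+9\omega(J)$.*

This gives a recursive certificate. Set $\mathrm{MS}(\{l\})=\|A_l\|$. For $J$ with halves $J_-$ and $J_+$, set
$$\mathrm{MS}(J)=\begin{cases}\min\{\mathrm{MS}(J_-)\mathrm{MS}(J_+),\ 1+9\omega(J)\}&\text{if }\omega(J)\le1/12,\\ \mathrm{MS}(J_-)\mathrm{MS}(J_+)&\text{otherwise.}\end{cases}$$
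The output is $\mathrm{MS}=\mathrm{MS}([L'])$. It requires $O(L)$ matrix additions and spectral norms.

**Theorem 5.** *For all weights, $\mathrm{Pat}\le\mathrm{MS}\le\mathrm{Prod}$. For the random ResNet,*
$$\mathbb E\log_+\mathrm{MS}\le C\big(\tau\sqrt L\log(2L)+\tau^2L\log^2(2L)\big).$$

*Proof outline.* Resetting a coordinate subtracts a time-changed copy of its accumulated input. A time change cannot increase square variation, so this norm can be controlled without knowing the gates. Lemma 2 and Theorem 5 are proved in Appendix D.

### 5.2 Comparison of the certificates

The table collects our results. Its first row follows from Theorems 1 and 2 with $L=1$.

| Bound | Expected logarithm is $O(1)$ | Expected logarithm at $\tau=1/\sqrt L$ |
|---|---|---|
| Prod | iff $\tau=O(1/L)$ | $\Theta(\sqrt L)$ |
| SDP | iff $\tau=O(L^{-3/4})$ | $\Theta(L^{1/3})$ |
| MS | if $\tau=O(1/(\sqrt L\log L))$ | $O(\log^2L)$ |
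| Pat | iff $\tau=O(1/\sqrt{L\log\log L})$ | $\Theta(\log\log L)$ |

Theorems 3 and 5, with Markov's inequality, give a direct separation.

**Corollary 1.** *Let $\tau=L^{-p}$ with $1/2<p<3/4$ fixed, and let $m\ge2$ depend arbitrarily on $L$. With probability tending to one as $L\to\infty$,*
$$\mathrm{MS}\le1+o(1)\qquad\text{and}\qquad\mathrm{SDP}\ge\exp\big(cL^{1-4p/3}\big).$$

## 6 Conclusion

We determined the depth dependence of LipSDP, both in the worst case and on random ResNets, and gave a cheaper certificate with a better exponent. The constants are not optimized, and we do not claim an advantage at practical depths. The ResNet results concern branches with one weight matrix. We do not know whether a polynomial-time certificate can close the remaining logarithmic gap uniformly in the width.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

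[2] A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS, 2018.

[3] P. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. SIAM J. Math. Data Sci., 2020.

[4] M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.

[5] Z. Wang, G. Prakriya and S. Jha. A quantitative geometric approach to neural-network smoothness. NeurIPS, 2022.

[6] P. Pauli, A. Koch, J. Berberich, P. Kohler and F. Allgöwer. Training robust neural networks using Lipschitz bounds. IEEE Control Systems Letters, 2022.

[7] Y. Xu and S. Sivaranjani. ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks. NeurIPS, 2024.

[8] H. Zhang, D. Yu, M. Yi, W. Chen and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120.

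[9] P. Marion, A. Fermanian, G. Biau and J.-P. Vert. Scaling ResNets in the large-depth regime. JMLR, 2025.

[10] C. Bayer, P. Friz and N. Tapia. Stability of deep neural networks via discrete rough paths. SIAM J. Math. Data Sci., 2023.

[11] T. Lyons. Differential equations driven by rough signals. Rev. Mat. Iberoamericana, 1998.

[12] A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. Ann. Inst. H. Poincaré Probab. Statist., 2015.

[13] M. Hadac, S. Herr and H. Koch. Well-posedness and scattering for the KP-II equation in a critical space. Ann. Inst. H. Poincaré Anal. Non Linéaire, 2009.

[14] R. Blei. Multidimensional extensions of the Grothendieck inequality and applications. Ark. Mat., 1979.

[15] G. Pisier. Grothendieck's theorem, past and present. Bull. AMS, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

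## A Useful Lemmas

The first lemma follows from the standard bound $\mathbb E\|W_1\|^4\le C$ [16] and Doob's inequality.

**Lemma 3.** *For deterministic $|a_l|\le1$, we have $\mathbb E\max_{t\le n}\|\sum_{l\le t}a_lW_l\|^4\le Cn^2$.*

**Lemma 4.** *Let $\tau^2n\le1$ and $G_j=\prod_{l\le n}(1+\tau(W_l)_{jj})$. Then $\mathbb E(G_j-1)^2$, $\big|\mathbb E\log|G_j|\big|$ and $\mathbb E\log^2|G_j|$ are all at most $C\tau^2n/m$.*

*Proof.* The first quantity equals $(1+\tau^2/m)^n-1$. For the others, let $g$ be standard Gaussian and $\sigma\le1$. On $|\sigma g|\le1/2$, we have $\big|\log|1+\sigma g|-\sigma g\big|\le\sigma^2g^2$. The complement has probability at most $2e^{-1/(8\sigma^2)}$.

Also $\mathbb E\log^4|1+\sigma g|\le C$, because the density of $1+\sigma g$ is uniformly bounded on $[-1/2,1/2]$. By Cauchy–Schwarz, $\mathbb E(\log|1+\sigma g|-\sigma g)^2\le C\sigma^4$. Now sum over the independent layers, with $\sigma=\tau/\sqrt m$. ∎

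For a bounded set $\mathcal X$ of sequences $(x_1,\dots,x_n)$ in $\mathbb R^m$, put
$$r(\mathcal X)=\sup_{x\in\mathcal X}\max_t\|x_t\|,\qquad w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\sum_t\langle g_t,x_t\rangle,$$
where the $g_t$ are independent standard Gaussian vectors. The next two lemmas are versions of Chevet's inequality and of decoupling [16].

**Lemma 5.** *For two such sets,*
$$\mathbb E\sup_{x\in\mathcal X,\,y\in\mathcal Y}\sum_ty_t^\top W_tx_t\le\sqrt{2/m}\,\big(r(\mathcal Y)w(\mathcal X)+r(\mathcal X)w(\mathcal Y)\big).$$

*Proof.* We have $\|yx^\top-y'x'^\top\|_F^2\le2\|y\|^2\|x-x'\|^2+2\|x'\|^2\|y-y'\|^2$. So the increments of the process on the left are dominated in $L^2$ by those of
$$\sqrt{2/m}\sum_t\big(r(\mathcal Y)\langle g_t,x_t\rangle+r(\mathcal X)\langle g'_t,y_t\rangle\big),$$
where $g'$ is an independent copy of $g$. Apply the Sudakov–Fernique inequality. ∎

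**Lemma 6.** *Let $(W'_t)$ be an independent copy of $(W_t)$. For any bounded family of bilinear forms $B^\theta_{st}$,*
$$\mathbb E\sup_\theta\sum_{s<t}B^\theta_{st}(W_s,W_t)\le4\,\mathbb E\sup_\theta\sum_{s<t}B^\theta_{st}(W_s,W'_t).$$

*Proof.* The sum on the left is four times the average, over a uniform subset $S\subseteq[n]$, of its restriction to $s\in S$ and $t\notin S$. In the restricted sum, we may replace $W_t$ by $W'_t$ without changing the law. The result is the conditional expectation of the sum on the right, given $(W_s)_{s\in S}$ and $(W'_t)_{t\notin S}$. Apply Jensen's inequality twice. ∎

Now let $g_t,g'_t$ be independent standard Gaussian scalars. Define
$$\mathcal A(I)=\sum_{s,t\in I,\ s<t}g_sg'_t,\qquad Z_n=\max_{\mathcal P}\sum_{I\in\mathcal P}\mathcal A(I),\qquad\lambda(n)=\log\log(n+16),$$
where $\mathcal P$ ranges over partitions of $[n]$ into intervals. The partition into singletons shows that $Z_n\ge0$.

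**Lemma 7.** *(a) We have $\mathbb EZ_n\le Cn\lambda(n)$.*

*(b) There is $c_0>0$ such that $\mathbb E\min\{1,Z_n/(c_0n\lambda(n))\}\ge1/4$ whenever $n$ is a sufficiently large power of two.*

*Proof of (a).* For an interval $J$, let $\xi_J=|J|^{-1}\max_{I\subseteq J}|\mathcal A(I)|$. Let $S_t,S'_t$ be the partial sums of $g,g'$, and let $M_t=\sum_{v\le t}S_{v-1}g'_v$. Then
$$\mathcal A((a,b])=M_b-M_a-S_a(S'_b-S'_a).$$
Given $g$, the variable $M_h$ is centered Gaussian with variance at most $h\max_{t\le h}S_t^2$. Doob's inequality and translation invariance give $\|\xi_J\|_{L^q}\le C_1q$ for $q\ge2$. With $q=2\lambda(n)$ and $K=eC_1q$, we obtain
$$\mathbb E(\xi_J-K)_+\le K^{1-q}\,\mathbb E\xi_J^q\le K/\log^2(n+16).$$

An interval $I\subseteq[n]$ with $2^{i-1}<|I|\le2^i$ lies in a window $J=(a2^i,(a+2)2^i]$ with $0\le a2^i<n$ and $|J|<4|I|$. We extend $g,g'$ beyond $n$ as needed. Each window serves at most three intervals of a partition, and the total length of all windows is at most $6n\log_2(4n)$. Therefore
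$$Z_n\le4Kn+3\sum_J|J|(\xi_J-K)_+,$$
and taking expectations proves (a).

*Proof of (b).* Let $n=2^r$ and $u\ge1$. Call a dyadic interval *large* if $|\mathcal A(I)|\ge u|I|$. Fix a point of $[n]$, and let $I_0\subset\dots\subset I_r$ be the dyadic intervals containing it.

For $i\ge2$, condition on all variables indexed by $I_{i-1}$. Put $H=I_i\setminus I_{i-1}$, $h=|H|$ and $P_t=\sum_{s\in I_i,\,s<t}g_s$. The sum $\sum_{t\in H}P_t$ is Gaussian with variance $\sum_{j<h}j^2\ge h^3/8$.

Shifting a centered Gaussian can only increase its two-sided tails. So, with probability at least $p=\mathbb P(|g_1|\ge3\sqrt u)$,
$$\sum_{t\in H}P_t^2\ge\frac1h\Big(\sum_{t\in H}P_t\Big)^2\ge uh^2.$$
Given also $(g_s)_{s\in H}$, the variable $\mathcal A(I_i)$ is Gaussian with variance $\sum_{t\in H}P_t^2$. On the preceding event, $|\mathcal A(I_i)|\ge3uh$ with probability at least $p$. Thus $I_i$ is large with conditional probability at least $p^2\ge e^{-C_2u}$.

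Take $u=c_0\lambda(n)$ with $c_0=1/(2C_2)$. For large $n$, the point lies in no large interval with probability at most $(1-\log^{-1/2}(n+16))^{r-1}\le1/2$.

The maximal large intervals are disjoint. Replacing $g'$ by $-g'$ preserves them and reverses the signs of their values $\mathcal A(I)$. Hence those with $\mathcal A(I)>0$ cover a fraction $\vartheta$ of $[n]$ with $\mathbb E\vartheta\ge1/4$. Completing them to a partition with singletons gives $Z_n\ge un\vartheta$. ∎

## B Proofs for the Pattern Constant

Gates are binary in this appendix. Write $D_{t:s}=D_t\cdots D_s$, which is the identity if $t<s$. For $n$ layers, expand
$$\Phi(D)=D_nA_n\cdots D_1A_1=\sum_{r\ge0}\tau^r\Phi_r(D).$$
The first terms are $\Phi_0=D_{n:1}$ and
$$\Phi_1=\sum_tD_{n:t}W_tD_{t-1:1},\qquad\Phi_2=\sum_{s<t}D_{n:t}W_tD_{t-1:s}W_sD_{s-1:1}.$$
Let $R_n=\max_D\|\sum_{r\ge3}\tau^r\Phi_r(D)\|$.

### B.1 Proof of Theorem 1

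**Lemma 8.** *We have $\mathbb E\max_D\|\Phi_1\|\le C\sqrt n$ and $\mathbb E\max_D\|\Phi_2\|\le Cn\lambda(n)$.*

*Proof.* Let $\mathcal X$ consist of the sequences $x_{t,k}=v_k\mathbf 1\{t\in I_k\}$, where $\|v\|\le1$ and the $I_k$ are intervals, possibly empty. Then $r(\mathcal X)\le1$, and Doob's inequality gives
$$w(\mathcal X)=\mathbb E\Big(\sum_k\max_I\Big|\sum_{t\in I}g_{t,k}\Big|^2\Big)^{1/2}\le4\sqrt{mn}.\tag{4}$$

For a unit vector $v$, both $(D_{t-1:1}v)_t$ and $(D_{n:t}v)_t$ belong to $\mathcal X$. Hence $\max_D\|\Phi_1\|$ is at most
$$F(W)=\sup_{p,x\in\mathcal X}\sum_tp_t^\top W_tx_t.$$
Lemma 5 gives $\mathbb EF\le8\sqrt{2n}$, which is the first claim.

For the second claim, Lemma 6 gives
$$\mathbb E\max_D\|\Phi_2\|\le4\,\mathbb E\sup_{q\in\mathcal Q,\,x\in\mathcal X}\sum_sq_s^\top W_sx_s,$$
where $\mathcal Q$ consists of the sequences $q_s=\sum_{t>s}D_{t-1:s}W_t'^\top p_t$, over all gates and all $p\in\mathcal X$.

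For each $s$ and unit $v$, the sequence $(\mathbf 1\{t>s\}D_{t-1:s}v)_t$ lies in $\mathcal X$. Therefore $r(\mathcal Q)\le F(W')$. Applying Lemma 5 conditionally on $W'$ yields
$$\mathbb E\max_D\|\Phi_2\|\le Cn+Cm^{-1/2}\,\mathbb Ew(\mathcal Q).$$

Next, exchange the two sums in $w(\mathcal Q)$. Let $\mathcal Y$ consist of the sequences $y_t=\sum_{s<t}D_{t-1:s}g_s$, over all gates. Applying Lemma 5 conditionally on $g$ yields
$$\mathbb Ew(\mathcal Q)=\mathbb E\sup_{p\in\mathcal X,\,y\in\mathcal Y}\sum_tp_t^\top W'_ty_t\le\sqrt{2/m}\,\big(4\sqrt{mn}\,\mathbb Er(\mathcal Y)+\mathbb Ew(\mathcal Y)\big).$$
Each $y_{t,k}$ is a sum of $g_{s,k}$ over an interval, so $\mathbb Er(\mathcal Y)\le4\sqrt{mn}$ by (4).

Finally, for each coordinate $k$, cut $[n]$ after every $l$ with $(D_l)_{kk}=0$. For $s<t$, we have $(D_{t-1:s})_{kk}=1$ exactly when $s$ and $t$ lie in the same piece. The coordinates are optimized separately, so $\mathbb Ew(\mathcal Y)=m\,\mathbb EZ_n$. Lemma 7(a) completes the proof. ∎

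**Lemma 9.** *If $\tau^2n\lambda(n)$ is below a small absolute constant, then $\mathbb ER_n\le C(\tau^2n\lambda(n))^{3/2}$.*

*Proof.* Append layers with open gates and average over their weights. Jensen's inequality then shows that $\mathbb ER_n$ is nondecreasing in $n$, so we may assume that $n$ is a power of two.

For $2^j\le n$, put $e_j=\mathbb ER_{2^j}$ and $\delta_j=C_3\tau\sqrt{2^j\lambda(n)}$. By Lemma 8, we can choose $C_3$ so that the expected maxima of $\|\tau\Phi_1\|$ and $\|\tau^2\Phi_2\|$ on $2^j$ layers are at most $\delta_j$ and $\delta_j^2$. By assumption, $\delta_j\le0.1$.

Multiply the expansions of two independent halves and collect the terms of order at least three. Since $\|\Phi_0\|\le1$,
$$e_{j+1}\le2e_j(1+\delta_j+\delta_j^2)+e_j^2+2\delta_j^3+\delta_j^4.$$
We have $e_0=0$. If $e_j\le4\delta_j^3$, then $e_{j+1}\le11\delta_j^3\le4\delta_{j+1}^3$. The claim follows by induction. ∎

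Fix a small absolute constant $\epsilon_1$, and let $n_*$ be the largest power of two with $\tau^2n_*\Lambda\le\epsilon_1$. For sufficiently small $\tau_0$, we have $1/\tau\le n_*\le\tau^{-2}$ and $\lambda(n_*)\le2\Lambda$.

By Lemmas 8 and 9, a segment of $n\le n_*$ layers satisfies
$$\mathbb E\,\mathrm{Pat}\le1+C\tau\sqrt n+C\tau^2n\Lambda.$$
This proves Theorem 1 for $L\le n_*$. Otherwise, split the network into at most $2L/n_*$ such segments. Submultiplicativity and independence give $\log\mathbb E\,\mathrm{Pat}\le CL/n_*\le C\tau^2L\Lambda$. ∎

### B.2 Proof of Theorem 2

We choose $\epsilon_1$ small, then a further small constant $\epsilon_2$, and then $\tau_0$.

**Case 1: $\tau\sqrt L\Lambda>\epsilon_2$.** It suffices to prove the lower bound $c\tau^2L\Lambda$. Here $L\ge2/\tau$. Let $n$ be the largest power of two not exceeding $\min\{L,n_*\}$, and put $\epsilon=\tau^2n\Lambda\le\epsilon_1$. Then $n\ge1/\tau$ and $\Lambda\le\lambda(n)\le2\Lambda$.

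On a segment of $n$ layers, let $G=\max_D|\Phi(D)_{11}|$. We compare two choices of gates.

- If every gate is $e_1e_1^\top$, then $\Phi_{11}$ is the product $G_1$ of Lemma 4. In particular, $G\ge|G_1|$.
- Keep coordinate 1 open. Cut each coordinate $k\ge2$ according to the optimal partition for $g_s=\sqrt m(W_s)_{k1}$ and $g'_t=\sqrt m(W_t)_{1k}$. Let $Z_n^{(k)}$ be the value of this partition.

The two values of $\Phi_{11}$ agree at orders zero and one. At order two, they differ by $m^{-1}\sum_{k\ge2}Z_n^{(k)}$. Therefore
$$G\ge G_1+\frac{\tau^2}m\sum_{k\ge2}Z_n^{(k)}-2R_n.\tag{5}$$

By Lemma 7(b), the average over $k\ge2$ of $\min\{1,Z_n^{(k)}/(c_0n\lambda(n))\}$ has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/8$. On this event, the middle term of (5) is at least $c_0\epsilon/16$.

By Lemmas 4 and 9 and Markov's inequality, both $|G_1-1|\le1/2$ and $R_n\le c_0\epsilon/64$ hold outside an event of probability $C\sqrt{\epsilon_1}\le1/16$. So $\log(G/|G_1|)\ge c\epsilon$ with probability at least $1/16$. This logarithm is always nonnegative, and Lemma 4 gives
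$$\mathbb E\log G\ge c\tau^2n\Lambda-C\tau^2n.$$

Close all coordinates except the first at the end of each segment, and throughout the leftover layers. The $(1,1)$ entries of the segments then multiply. Hence $\mathbb E\log\mathrm{Pat}\ge c\tau^2L\Lambda-C\tau^2L$, which suffices for small $\tau_0$.

**Case 2: $\tau\sqrt L\Lambda\le\epsilon_2$.** It suffices to prove the lower bound $c\tau\sqrt L$. Here $L\le n_*$, and we use a single segment with $n=L$. By Lemmas 8 and 9, $R'=\max_D\|\sum_{r\ge2}\tau^r\Phi_r\|$ satisfies $\mathbb ER'\le C\epsilon_2\tau\sqrt L$.

Let $H$ be the symmetric part of $\sum_lW_l$. Put $s=He_1-H_{11}e_1$, $u=s/\|s\|$ and $v=(e_1+u)/\sqrt2$. Comparing fully open gates with the gates $e_1e_1^\top$ gives
$$\mathrm{Pat}-G_1\ge\tau(v^\top Hv-H_{11})-2R'=\tau\|s\|+\frac\tau2(u^\top Hu-H_{11})-2R'.$$

We have $\|s\|^2\sim\frac L{2m}\chi^2_{m-1}$, so $\|s\|\ge\sqrt{L/8}$ with probability at least $1/12$ by the Paley–Zygmund inequality. Given $s$, the middle term is centered Gaussian.

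For small $\epsilon_2$, it follows that $\mathrm{Pat}-G_1\ge\tau\sqrt L/4$ and $|G_1-1|\le1/2$ hold together with probability at least $1/48$. Since $\mathrm{Pat}\ge|G_1|$ always, we obtain $\mathbb E\log\mathrm{Pat}\ge c\tau\sqrt L-C\tau^2L$. The second term is absorbed because $\tau\sqrt L\le\epsilon_2$. ∎

## C Proof of Theorem 3

### C.1 Upper bound

Consider a segment of $n$ layers. Put $S_t=\tau\sum_{l\le t}W_l$ and $\beta=\max_t\|S_t\|$. We first show that
$$\mathrm{SDP}\le e^{3\beta}\qquad\text{if }n=1\text{ or }10n\beta\le1.\tag{6}$$

For $n=1$, this follows from the product bound. Otherwise take $T_l=I$, and put $V=\sum_l\|x_l-x_{l-1}\|^2$, $a=\|x_0\|$ and $b=\sqrt{nV}$. The left side of (2) equals
$$a^2-V+2\tau\sum_lx_l^\top W_lx_{l-1}.$$
Summation by parts gives
$$\tau\sum_lx_l^\top W_lx_{l-1}=x_n^\top S_nx_{n-1}+\sum_{l<n}\big(x_l^\top S_l(x_{l-1}-x_l)+(x_l-x_{l+1})^\top S_lx_l\big).$$

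We have $\sum_l\|x_l-x_{l-1}\|\le b$ and $\|x_l\|\le a+b$. The last display is therefore at most $\beta(a+b)(a+3b)\le\beta(3a^2+5b^2)$. So the left side of (2) is at most $(1+6\beta)a^2+(10n\beta-1)V$, which proves (6).

For general $\beta>0$, cut the segment into at most $1+40n\beta$ pieces of length at most $\max\{1,\lfloor1/(20\beta)\rfloor\}$. The partial sums within each piece have norm at most $2\beta$, so (6) applies to every piece. Hence
$$\log_+\mathrm{SDP}\le6\beta+240n\beta^2.$$

By Lemma 3, the expectation is at most $C(\tau\sqrt n+\tau^2n^2)$. This is at most $C\tau\sqrt n$ for $n=\min\{L,\lceil\tau^{-2/3}\rceil\}$. Summing over at most $2L/n$ segments gives $C\tau L/\sqrt n\le C(\tau\sqrt L+\tau^{4/3}L)$. ∎

### C.2 Lower bound

Set
$$n=\lceil250\,\tau^{-2/3}\rceil,\qquad\theta=2\pi/n,\qquad N=Kn,\qquad\mu=\tau K\sqrt n.$$
Here $K$ is a large absolute integer, chosen before $\tau_0$. We call $n$ consecutive layers a *turn* and $K$ consecutive turns a *stage*.

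If $L<N$, then $\tau^{4/3}L\le C\tau\sqrt L$. The expectation bound follows from Theorem 2, and the probability bound is vacuous. We now assume $L\ge N$.

**Step 1: concatenation.** Suppose a segment has a relaxed trajectory from $I$ to $\operatorname{diag}(a)$. Shrinking rows of the last matrix preserves the constraints. So there is also a relaxed trajectory from $I$ to $\gamma O$, where $\gamma=\min_j|a_j|$ and $O$ is orthogonal.

The constraints are invariant under scaling and under right multiplication by an orthogonal matrix. Such trajectories can therefore be concatenated. By Lemma 1, SDP is at least the product of their factors $\gamma$.

We always use (3) with $a_0=\mathbf 1$ and $D_l=I$. The choice $Y_l=I$ gives the factor $\gamma_0=\min_j|G_j|$. On at most $N$ layers, Lemma 4 yields, for large $K$,
$$\big(\mathbb E\log^2\gamma_0\big)^{1/2}\le\Big(\sum_j\mathbb E\log^2|G_j|\Big)^{1/2}\le C\tau\sqrt N\le\mu/800.\tag{7}$$

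**Step 2: one turn.** For $l\in[n]$, let $s_l=\sin((2l-1)\theta)$ and $s'_l=\cos((2l-1)\theta)$. Define
$$V_1=\sum_ls_lW_l,\qquad V_2=\sum_ls'_lW_l,\qquad V_3=\sum_lW_l.$$
We have $\sum_ls_l=\sum_ls_ls'_l=0$ and $\sum_ls_l^2=n/2$. Thus $V_1$ is independent of $(V_2,V_3)$ and has independent $\mathcal N(0,n/(2m))$ entries.

Let $U_{jj}=0$, and let $U_{jk}=\operatorname{sign}((V_1)_{jk})/\sqrt{m-1}$ for $j\ne k$. Then
$$U=\sqrt{\frac{\pi m}{(m-1)n}}\;\mathbb E[V_1\mid U],$$
so $\mathbb E\|U\|^4\le C$ by Jensen's inequality and Lemma 3.

Choose
$$Y_l=\cos(l\theta)I+\sin(l\theta)U.$$
These matrices have unit rows, and $Y_0=Y_n=I$. Moreover, $Y_lY_{l-1}^\top=s_lB_1+s'_lB_2+B_3$, where
$$B_1=\frac{U+U^\top}2,\qquad B_2=\frac{I-UU^\top}2,\qquad B_3=\frac{\cos\theta}2(I+UU^\top)+\frac{\sin\theta}2(U-U^\top).$$
The diagonal entries of $Y_lY_{l-1}^\top$ equal $\cos\theta$. Hence (3) becomes
$$a_l=(\cos\theta\,I+\tau M_l)a_{l-1},\qquad M_l=W_l\circ (Y_lY_{l-1}^\top).\tag{8}$$

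The $j$-th row sum of $\sum_{l\le n}M_l$ is
$$\frac{\sum_{k\ne j}|(V_1)_{jk}|}{2\sqrt{m-1}}+\frac12\sum_{k\ne j}(V_1)_{jk}U_{kj}+\sum_k(V_2\circ B_2+V_3\circ B_3)_{jk}.$$
We bound its three terms separately.

- The first has mean $\frac12\sqrt{(m-1)n/(\pi m)}\ge\sqrt n/6$ and variance at most $n/(8m)$.
- The second has mean zero and variance $n/(8m)$, because column $j$ of $U$ is independent of row $j$ of $V_1$.
- Given $V_1$, the third is centered with variance at most $2(n/m)(\|B_2\|^2+\|B_3\|^2)$.

So each row sum has mean at least $\sqrt n/6$ and variance at most $Cn/m$.

**Step 3: one stage.** Perform $K$ turns, each with its own matrix $U$. The turns are independent. By Chebyshev's inequality and a union bound over the $m$ rows,
$$\min_j\Big(\sum_{l\le N}M_l\mathbf 1\Big)_j\ge K\sqrt n/12\tag{9}$$
with probability at least $1-C/K\ge3/4$.

We next control the higher orders in (8). Let $\|\cdot\|_\infty$ denote the largest absolute row sum, and put $\tau'=\tau/\cos\theta$. Define
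$$\Sigma_t=\tau'\sum_{l\le t}M_l,\qquad\alpha=\tau'\sum_{l\le N}\|M_l\|_\infty,\qquad\eta=\max_{t\le N}\|\Sigma_t\|_\infty.$$
The remainder $E_t=(I+\tau'M_t)\cdots(I+\tau'M_1)-I-\Sigma_t$ obeys
$$E_t=(I+\tau'M_t)E_{t-1}+\tau'M_t\Sigma_{t-1}.$$
Hence $\|E_N\|_\infty\le\alpha e^\alpha\eta$.

Cauchy–Schwarz on each row gives $\|P\circ B\|_\infty\le\|P\|\|B\|$ for any matrices $P,B$. Within a turn, each partial sum of the $M_l$ has the form $\sum_{i=1}^3P_i\circ B_i$, where $P_i$ is a partial sum of the $W_l$ with deterministic coefficients in $[-1,1]$. Lemma 3, the bound $\mathbb E\|B_i\|^2\le C$ and Cauchy–Schwarz now give
$$\mathbb E\alpha\le C\tau N,\qquad\mathbb E\eta\le C\mu.$$

Since $\tau N\le CK\tau^{1/3}$, Markov's inequality shows that $\|E_N\|_\infty\le\mu/24$ with probability at least $3/4$, once $\tau_0$ is small.

Let $\mathcal G$ be the event that this bound and (9) both hold, so that $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, every coordinate of $a_N$ is at least $(\cos\theta)^N(1+\mu/24)$. The resulting factor $\gamma_1$ satisfies
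$$\log\gamma_1\ge-N\theta^2+\frac\mu{48}\ge-\frac{40K}n+\frac\mu{48}\ge\frac\mu{96},$$
where the last step uses $\tau n^{3/2}\ge3840$.

**Step 4: summing over stages.** In each stage, use the better of the two trajectories. Then
$$\log\max\{\gamma_0,\gamma_1\}\ge\xi:=\frac\mu{96}\mathbf 1_{\mathcal G}-|\log\gamma_0|.$$
By (7), $\mathbb E\xi\ge\mu/300$ and $\mathbb E\xi^2\le\mu^2$.

There are $q=\lfloor L/N\rfloor$ independent stages. On the leftover layers, use $Y_l=I$. Thus $\log\mathrm{SDP}$ dominates a random variable with mean at least $q\mu/500$ and variance at most $2q\mu^2$.

Finally, $q\mu\ge\tau L/(2\sqrt n)\ge c\tau^{4/3}L$ and $q\ge c\tau^{2/3}L$. Chebyshev's inequality gives the probability bound. The expectation bound follows on combining $\mathbb E\log\mathrm{SDP}\ge c\tau^{4/3}L$ with Theorem 2. ∎

## D Proofs for the Multiscale Certificate

### D.1 Proof of Lemma 2

Relabel $J$ as $[n]$, write $\omega=\omega(J)$, and let $\Delta_l$ be the deviation of $A_l$ from the identity. For a sequence $x_0,\dots,x_n$ in $\mathbb R^m$, set $x_{-1}=0$ and define the norm
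$$\|x\|_V^2=\sum_{k=1}^m\ \max_{-1\le t_0<\dots<t_q\le n}\ \sum_{i=1}^q(x_{t_i,k}-x_{t_{i-1},k})^2.$$
The times are chosen separately for each coordinate. We use four properties.

1. For any increasing times, $\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2\le\|x\|_V^2$. In particular, $\|x_t\|\le\|x\|_V$.
2. The sequence $v\mathbf 1\{t\ge b\}$ has norm at most $\|v\|$.
3. Suppose $x$ equals $v_q$ on the $q$-th of some disjoint intervals and vanishes elsewhere. Then $\|x\|_V^2\le4\sum_q\|v_q\|^2$, because each value enters at most two nonzero increments.
4. A nondecreasing time change in each coordinate does not increase the norm.

Let $z_t=\sum_{l\le t}\Delta_lx_{l-1}$, with $z_0=0$. We claim that
$$\|z\|_V\le3\omega\|x\|_V.\tag{10}$$

Consider the dyadic intervals $I=(2a\,2^i,(2a+1)2^i]$ contained in $[n]$. Write $b_I=\max I$ and $b'_I=b_I+|I|$. The binary expansion of $t$ shows that
$$\sum_{l\le t}\Delta_l=\sum_I\Delta_I\mathbf 1\{b_I\le t<b'_I\}.$$
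Take differences in $t$, multiply by $x_{t-1}$ and sum again. This gives
$$z_t=\sum_I\Delta_Ix_{b_I-1}\mathbf 1\{b_I\le t<b'_I\}-\sum_{I:\,b'_I\le n}\Delta_I\big(x_{b'_I-1}-x_{b_I-1}\big)\mathbf 1\{t\ge b'_I\}.$$

Fix the length $|I|=2^i$. The intervals $[b_I,b'_I)$ are then disjoint. By properties 1 and 3, these terms contribute at most $2\omega_i(J)\|x\|_V$ to the norm of the first sum. By properties 1 and 2 and Cauchy–Schwarz, they contribute at most $\omega_i(J)\|x\|_V$ to the norm of the second. Summing over $i$ proves (10).

Now let $x_l=D_lA_lx_{l-1}$ with binary gates and $\|x_0\|=1$. Let $\sigma_k(t)$ be the last $l\le t$ with $(D_l)_{kk}=0$, or $0$ if there is none. Then
$$x_{t,k}=x_{0,k}\mathbf 1\{\sigma_k(t)=0\}+z_{t,k}-z_{\sigma_k(t),k}.\tag{11}$$

The first term of (11) defines a sequence of norm at most $\sqrt2$. Property 4 and (10) give $\|x\|_V\le\sqrt2+6\omega\|x\|_V$. Since $\omega\le1/12$, we get $\|x\|_V\le2\sqrt2$.

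At $t=n$, the last two terms of (11) form a single increment of $z$ in each coordinate. Hence
$$\|x_n\|\le1+\|z\|_V\le1+6\sqrt2\,\omega\le1+9\omega.\qquad∎$$

### D.2 Proof of Theorem 5

The inequalities $\mathrm{Pat}\le\mathrm{MS}\le\mathrm{Prod}$ follow by induction from Lemma 2 and submultiplicativity.

For the random ResNet, put $s(n)=\tau\sqrt n\log(2L)$. We must show that $\mathbb E\log_+\mathrm{MS}\le C(s(L)+s(L)^2)$. If $s(1)>1$, the product bound already gives $C\tau L\le Cs(L)^2$. We now assume $s(1)\le1$.

Lemma 3 and Minkowski's inequality give $\|\omega(J)\|_{L^4}\le Cs(|J|)$ for every dyadic $J$. Starting from $J$, halve repeatedly, and stop at any interval that is a singleton or has $\omega\le1/12$. Then $\log_+\mathrm{MS}(J)\le9\sum_{J'}\omega(J')$, where $J'$ ranges over the stopping intervals.

Each stopping interval $J'\ne J$ has a parent $J''$ with $\omega(J'')>1/12$. Consequently $\omega(J')\le\omega(J'')\le144\,\omega(J'')^3$. For $|J|=n$, summing over all possible parents gives
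$$\mathbb E\log_+\mathrm{MS}(J)\le Cs(n)+C\sum_{j\ge0}2^j\big(2^{-j/2}s(n)\big)^3\le C\big(s(n)+s(n)^3\big).$$

Let $n\le L'$ be the largest power of two with $s(n)\le1$. By its definition, MS is at most the product of $\mathrm{MS}(J)$ over the dyadic intervals of length $n$. Therefore
$$\mathbb E\log_+\mathrm{MS}\le C(L'/n)\,s(n).$$
If $n=L'$, this is at most $Cs(L)$. Otherwise $s(n)>1/\sqrt2$, and it is at most $C(L/n)s(n)^2=Cs(L)^2$. ∎
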